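# Multi-modal contrastive learning imitates shared latent variables at a cost of order $1/\rho^2$ dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two modalities share a $\kappa$-dimensional latent variable, the population CLIP loss can decrease like $-\kappa\log(1/\tau)$ as the temperature $\tau$ vanishes. We study the converse: how much dependence does this rate certify? In output dimension $d$, we show that the least maximal correlation $\rho$ compatible with rate $\kappa$ satisfies
$$\rho^2\asymp\frac{\kappa}{d(d-\kappa)},$$
with absolute constants over the whole range $0<\kappa\le d-1$. In particular, modalities with no shared latent variable and arbitrarily small maximal correlation can reach rate $d-O(1/\rho^2)$. We also prove that any rate above $d-2$ forces an exactly shared latent variable, and that this threshold is sharp.

## 1 Introduction

CLIP (Radford et al., 2021) learns from paired data $(X,Y)$ by fitting two encoders $f,g$ with values in $\mathbb R^d$, together with a temperature $\tau>0$. Its population objective is the infoNCE loss
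$$
\mathcal L(f,g,\tau)=-\mathbb E\log\frac{e^{\langle f(X),g(Y)\rangle/\tau}}{\mathbb E_{\tilde Y}e^{\langle f(X),g(\tilde Y)\rangle/\tau}}-\mathbb E\log\frac{e^{\langle f(X),g(Y)\rangle/\tau}}{\mathbb E_{\tilde X}e^{\langle f(\tilde X),g(Y)\rangle/\tau}},\tag{1}
$$
where $(\tilde X,\tilde Y)$ is an independent copy of $(X,Y)$.

Gui, Ma and Ma (2025) study (1) under the assumption that some aligned pair of encoders captures the information shared by the modalities. They describe three phenomena:

1. Positive pairs have a constant similarity, which no negative pair exceeds.
2. The representations adapt to the dimension of the shared latent variable.
3. The optimized temperature tends to zero.

On real data, they take a vanishing temperature as evidence for their assumption. This leads us to ask: *what does the low-temperature behavior of the loss prove about the existence of a shared latent variable?*

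### 1.1 A motivating example: a latent variable that is not there

Suppose first that $f(X)=g(Y)$ is uniform on a closed $\kappa$-dimensional submanifold of the unit sphere. Each denominator in (1) is then of order $e^{1/\tau}\tau^{\kappa/2}$, so
$$\mathcal L(f,g,\tau)=-\kappa\log(1/\tau)+O(1).\tag{2}$$
The loss displays the dimension of the shared variable.

Now consider a different pair. The view $X$ holds a point $x$ of a $k$-dimensional torus and a scalar tag $a$. The view $Y$ holds a tag $b$ and the point $y=x+t(a,b)$, where $t$ varies rapidly. Each view also holds a list of $m$ candidates for the other's tag, without knowing which is correct.

Section 3.2 makes this precise. With $k=410$ and $m=25$, it gives unit-norm encoders in dimension $512$ that satisfy (2) with $\kappa=412$. Positive pairs have constant and maximal similarity, and the optimal temperature is zero. Yet no function of $X$ has correlation above $0.24$ with any function of $Y$. In particular, every aligned pair of encoders is constant.

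### 1.2 Why existing results do not answer the question

**Perspective from alignment.** Wang and Isola (2020), Daunhawer et al. (2023) and Gui, Ma and Ma (2025) start from an aligned representation or a shared variable and deduce properties of minimizers. Bangachev et al. (2025) show that finite-sample minimizers with a trainable temperature need not be aligned. Their data form a perfect matching, however, so the sample index is still a shared variable.

**Perspective from information loss.** If $X=Y$ and we erase $X$ with probability $1-\rho^2$, the maximal correlation falls to $\rho$ and only a fraction $\rho^2$ of the pairs survives. This suggests a bound $\kappa\lesssim\rho^2d$. Data processing does not prove it, because the strong data-processing constant can exceed $\rho^2$ (Anantharam et al., 2013). We show that the suggested bound is false, by a factor as large as order $d$.

### 1.3 Preview of our results and contributions

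**Theorem 1 (Informal).** *Suppose the loss in output dimension $d$ decreases like $-\kappa\log(1/\tau)$.*

1. *The maximal correlation satisfies $\rho^2\gtrsim\kappa/(d(d-\kappa))$, and this is tight up to an absolute constant.*
2. *For fixed $\rho<1$ and large $d$, the least possible deficit $d-\kappa$ is of order $1/\rho^2$.*
3. *An exactly shared latent variable must exist if $\kappa>d-2$, and need not exist if $\kappa<d-2$.*

The lower bound on $\rho$ comes from an inequality at finite temperature. It holds for every joint distribution and all measurable encoders with values in the unit ball, including encoders that change with $\tau$.

**Organization of paper.** Section 2 gives the definitions and Section 3 states the results. Sections 4 and 5 discuss related work and limitations. All proofs are in the appendix.

## 2 Shared latent variables and apparent dimension

### 2.1 Exact and approximate sharing

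A *shared latent variable* is a random variable of the form $\varphi(X)=\psi(Y)$ almost surely (Gács and Körner, 1973). The *maximal correlation* $\rho(X,Y)$ is the supremum of $\operatorname{corr}(\varphi(X),\psi(Y))$ over square-integrable $\varphi,\psi$.

If $\rho(X,Y)<1$, then every shared latent variable is constant. We will use that, for every square-integrable vector-valued $\varphi=\varphi(X)$,
$$\mathbb E\big|\mathbb E[\varphi\mid Y]-\mathbb E\varphi\big|^2\le\rho(X,Y)^2\,\mathbb E|\varphi|^2.\tag{3}$$

### 2.2 Apparent dimension

Let $\mathcal H_d$ be the set of pairs of measurable encoders with values in the closed unit ball $\mathbb B\subset\mathbb R^d$. This covers cosine similarity. After multiplying $\tau$ by a constant, it also covers the bounded, population-normalized inner product of Gui, Ma and Ma.

**Definition 1.** The *apparent dimension* of $(f,g)\in\mathcal H_d$ is
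$$\kappa(f,g)=\limsup_{\tau\to0}\frac{-\mathcal L(f,g,\tau)}{\log(1/\tau)}.$$

It is unchanged when the encoders are rescaled. In the aligned setting of (2), it equals the manifold dimension. We use it in place of the intrinsic dimension of Gui, Ma and Ma because their definition allows arbitrary measurable injections, and $\mathbb R^d$ injects measurably into $\mathbb R$.

## 3 What the infoNCE loss certifies

Let $\rho_*(d,\kappa)$ be the infimum of $\rho(X,Y)$ over all pairs $(X,Y)$ that admit $(f,g)\in\mathcal H_d$ with $\kappa(f,g)\ge\kappa$.

**Theorem 2.** *For all $d\ge3$ and $0<\kappa\le d-1$,*
$$\frac1{28}\cdot\frac{\kappa}{d(d-\kappa)}\le\rho_*(d,\kappa)^2\le384\cdot\frac{\kappa}{d(d-\kappa)}.$$

The two inequalities follow from the next two theorems. The first of these also shows that $\kappa>d-1$ is impossible.

### 3.1 Weak correlation limits the loss

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $d\ge2$, $\rho(X,Y)\le\rho$ and $\ell=\log(1/\tau)\ge2$. Then every $(f,g)\in\mathcal H_d$ satisfies*
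$$
-\mathcal L(f,g,\tau)\le\min\Big\{d-1,\ \ d-\frac{d}{1+(\rho\sqrt d+\sqrt2)^2},\ \ 6\rho^2d^2\Big\}\,\ell+Cd\log^2(d\ell).
$$

The idea is geometric. At low temperature, $f(X)$ must be nearly normal, at the point $g(Y)$, to the convex hull of the $Y$-embeddings. When $\rho$ is small, the conditional law of $f(X)$ given $Y$ spans many directions. The convex hull therefore has a corner at $g(Y)$, and the directions of that corner do not contribute to the rate. The proof must also handle encoders whose spread lives at many different scales.

### 3.2 A bounded number of extra coordinates suffices

**Theorem 4.** *Let $k,m\ge1$ be integers and $d=k+4m$. There is a pair $(X,Y)$, each uniform on $[0,1)^{k+m+1}$, and there are piecewise smooth $(f,g)\in\mathcal H_d$, such that:*

1. *(**weak correlation**) $\rho(X,Y)\le m^{-1/2}+m^{-1}$;*
2. *(**similarity maximization**) $\langle f(X),g(Y)\rangle=0$ almost surely, and $\langle f,g\rangle\le0$ on all pairs of inputs;*
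3. *(**monotonicity in temperature**) $\mathcal L(f,g,\tau)$ is increasing in $\tau$;*
4. *(**apparent dimension**) each of the two terms of (1) equals $-\frac{k+2}2\log(1/\tau)+O(1)$ as $\tau\to0$.*

*With two more coordinates, the encoders can be given unit norm.*

The deficit $d-\kappa=4m-2$ does not depend on $k$. Let $\kappa^*(d,\rho)$ be the supremum of apparent dimensions over all pairs with maximal correlation at most $\rho$. Theorem 3, together with Theorem 4 for $m=\lceil(1+1/\rho)^2\rceil$, gives the following.

**Corollary 1.** *For every $\rho\in(0,1)$,*
$$\frac1{\rho^2}\le\liminf_{d\to\infty}\big(d-\kappa^*(d,\rho)\big)\le\limsup_{d\to\infty}\big(d-\kappa^*(d,\rho)\big)\le4\Big(1+\frac1\rho\Big)^2+2.$$

### 3.3 The threshold for exact sharing

**Theorem 5.** *Let $d\ge3$.*

1. *Suppose $(f,g)\in\mathcal H_d$ has $\kappa(f,g)>d-2$. Then there is an event $E$ with $\mathbb P(E)\ge\kappa(f,g)-(d-2)$ such that $\mathbf 1_E\cdot(f(X),g(Y))$ is a shared latent variable. Its law conditional on $E$ has no atoms.*
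2. *For every $\kappa<d-2$, some pair with no nonconstant shared latent variable admits $(f,g)\in\mathcal H_d$ with $\kappa(f,g)\ge\kappa$.*

In particular, if $\kappa(f,g)=d-1$, then $f(X)$ and $g(Y)$ determine each other almost surely.

## 4 Related work

The closest work is Gui, Ma and Ma (2025), to which Theorems 2 and 5 provide converses. Stuart and Wolf (2026) prove that two-tower CLIP is a universal approximator when the output dimension is unrestricted. Gulati et al. (2026) estimate latent dimension from infoNCE and show that inner-product critics can inflate it. Their representation of Gaussian critics stores quadratic terms in extra coordinates, a standard device that we also use. Cai et al. (2026) study the population energies of infoNCE, and Bangachev et al. (2026) study the dimension needed for retrieval. We are not aware of an earlier tradeoff between the rate of the loss, the output dimension and maximal correlation.

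Our proofs borrow several classical ideas.

- Lemma 1 and Theorem 5 use the parametrization of monotone sets due to Minty (1962). Carlier, Pegon and Tamanini (2023) use it for low-temperature rates in entropic optimal transport.
- The exponent $(d-1)/2$ in each term of the loss is the one in Dudley's (1974) approximation of convex bodies.
- The averaging and shrinking step in Lemma 1 follows the analysis of universal portfolios by Blum and Kalai (1999).
- The matrix in Lemma 2 is a regularized scatter estimator of the type introduced by Maronna (1976). It plays the role that radial isotropy plays in Forster's (2002) spectral bound on sign rank.
- The threshold $d-2$ reflects the size of the singular set of a convex body (Anderson and Klee, 1952).

Theorem 4 is similar in spirit to the monotone expanders of Bourgain and Yehudayoff (2013), though it does not use them.

## 5 Discussion

In high output dimension, a steep decrease of the loss is weak evidence of a shared latent variable. An apparent dimension of $d/2$ certifies a correlation of only order $d^{-1/2}$. Certifying a constant correlation requires an apparent dimension within a constant of $d$.

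Our results concern the population loss. The $O(1)$ term in Theorem 4 depends on $k$ and $m$, and we do not claim that its asymptotic regime is reached at practical temperatures. We have not determined the leading constant in Corollary 1, which lies between $1$ and $4$ as $\rho\to0$. We also leave open the boundary case $\kappa=d-2$ of Theorem 5.

## A Properties of the infoNCE loss

### A.1 Notation

Fix $d\ge2$ and $\ell=\log(1/\tau)\ge2$, and put $\lambda=d\log(d\ell)$. In Appendices A and B, all implied constants are absolute. Let
$$\theta=f(X)/\tau,\qquad V=g(Y),\qquad\Lambda(\zeta)=\log\mathbb Ee^{\langle\zeta,V\rangle},\qquad s(\zeta,v)=\langle\zeta,v\rangle-\Lambda(\zeta).$$
For $v\in\mathbb B$, the function $s(\cdot,v)$ is concave and $2$-Lipschitz, and it vanishes at $0$. For deterministic $\zeta$, we have $\mathbb Ee^{s(\zeta,V)}=1$.

Write $s_*=s(\theta,V)$ and $J=\mathbb Es_*$. Then $-\mathcal L=J+J'$, where $J'$ is defined by exchanging the modalities. It therefore suffices to bound $2J$ from above, and we assume $J\ge0$.

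Take a $1$-net $\mathcal N$ of $\tau^{-1}\mathbb B$ with at most $(3/\tau)^d$ points. Then
$$(s_*)_+\le2+\log\Big(1+\sum_{\zeta\in\mathcal N}e^{s(\zeta,V)}\Big).$$
By Jensen's inequality and $J\ge0$, we get $\mathbb E(s_*)_-\le\mathbb E(s_*)_+=O(d\ell)$.

Define
$$T=(s_*)_-+\mathbb E[(s_*)_-\mid Y],\qquad\mathcal F=\{\zeta:s(\zeta,V)\ge-T\}.$$
The random set $\mathcal F$ is convex and contains $0$ and $\theta$. Fix a regular conditional law of $X$ given $Y$. For every measurable $a$ with values in $[0,1]$, concavity gives $s(\mathbb E[a(X)\theta\mid Y],V)\ge\mathbb E[a(X)s_*\mid Y]\ge-T$. Hence
$$\mathbb E[a(X)\theta\mid Y]\in\mathcal F.\tag{4}$$

For a positive semidefinite matrix $G$, put $\mathcal E(G)=G^{1/2}\mathbb B$. This ellipsoid is monotone in $G$, and $\mathcal E(G+G')\subseteq\mathcal E(G)+\mathcal E(G')$. We say that $G$ *fits* $\Sigma$ if some translate of $\mathcal E(G)$ lies in $\mathcal F\cap\mathcal E(\Sigma)$. The zero matrix always fits.

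### A.2 A volume bound

**Lemma 1.** *Let $\mathcal S$ be a deterministic family of at most $3\ell$ matrices $\Sigma\succeq I$. There is a random variable $R\ge0$ with $\mathbb ER=O(\lambda)$ such that, almost surely,*
$$2s_*\le\log\det\Sigma-\log\det(\Sigma^{1/2}+G)+R$$
*for every $\Sigma\in\mathcal S$ with $\theta\in\ell\,\mathcal E(\Sigma)$ and every $G$ that fits $\Sigma$.*

*Proof.* Put $A=\Sigma^{-1/2}\preceq I$. For $z\in\mathbb R^d$, let $\eta(z)$ be the unique maximizer of
$$\zeta\mapsto\langle\zeta,z\rangle-\Lambda(\zeta)-\tfrac12\zeta^\top A\zeta.$$
Suppose $z=v+A\zeta+A^{1/2}e$. Comparing the values of this function at $\eta=\eta(z)$ and at $\zeta$ gives
$$s(\eta,v)-s(\zeta,v)\ge\tfrac12|A^{1/2}(\eta-\zeta)|^2-\langle A^{1/2}(\eta-\zeta),e\rangle\ge-\tfrac12|e|^2.\tag{5}$$
Let $W_\Sigma$ be the average of $e^{s(\eta(z),V)}$ over $z\in2\ell\mathbb B$. Since the map $\eta$ is deterministic, $\mathbb EW_\Sigma=1$.

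Let $\zeta'$ range over a translate of $\mathcal E(G)$ inside $\mathcal F\cap\mathcal E(\Sigma)$, and let $|e|\le1/\ell$. Consider the points
$$z=V+A\big((1-\ell^{-1})\theta+\ell^{-1}\zeta'\big)+A^{1/2}e.$$
They lie in $2\ell\mathbb B$ and cover a translate of $\ell^{-1}\mathcal E(AGA+A)$. So the fraction of $2\ell\mathbb B$ that they occupy is at least
$$(2\ell^2)^{-d}\big(\det(\Sigma^{1/2}+G)/\det\Sigma\big)^{1/2}.$$
At each such point, (5) and concavity give $s(\eta(z),V)\ge s_*-((s_*)_++T)/\ell-1$. The resulting lower bound on $W_\Sigma$ is the claim, with
$$R=2\log\Big(1+\sum_{\Sigma\in\mathcal S}W_\Sigma\Big)+2d\log(2\ell^2)+\frac{2((s_*)_++T)}{\ell}+2.$$
Jensen's inequality and Section A.1 give $\mathbb ER=O(\lambda)$. ∎

As a first application, take $\mathcal S=\{e^{2j}I:0\le j\le\lceil\ell\rceil\}$, and let $j\ge0$ be minimal with $|\theta|\le e^j$. If $j=0$, use $G=0$. Otherwise $G=\theta\theta^\top/4$ fits $e^{2j}I$, because $[0,\theta]\subseteq\mathcal F$. Also $\det(e^jI+G)\ge e^{j(d+1)-2}/4$. In both cases,
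$$2s_*\le(d-1)\ell+R',\qquad R'\ge0,\quad\mathbb ER'=O(\lambda).\tag{6}$$

### A.3 Weak correlation produces a large ellipsoid

**Lemma 2.** *Suppose $\rho(X,Y)\le\rho$. Let $\Sigma_-\succeq I$ be deterministic, and let $d\le n\le6d\ell$. There are a deterministic $\Sigma$ with $\Sigma_-\preceq\Sigma\preceq\Sigma_-+n\tau^{-2}I$, and a matrix $G=G(Y)\preceq\Sigma$ that fits $\Sigma$, with the following properties.*

*(a) $\mathbb P(\theta\notin\ell\,\mathcal E(\Sigma))\le(1+\ell^{-2})d/n$.*

*(b) For every deterministic $Q\succeq\Sigma_-$, there is $U=U(Y)\in[0,1]$ such that*
$$\mathbb EU\le\Big(1+\frac6\ell\Big)\frac{\rho^2n}{1+\rho^2n},\qquad\log\frac{\det(Q+G)}{\det Q}\ge(1-U)\log\frac{\det(Q+\Sigma)}{\det Q}-O(\lambda).$$

*Proof.* **The matrix $\Sigma$.** By Brouwer's theorem, the stated interval of matrices contains a solution of
$$\Sigma=\Sigma_-+n\,\mathbb E\frac{\theta\theta^\top}{1+\theta^\top\Sigma^{-1}\theta}.$$
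Put $A=\Sigma^{-1/2}$, $w=(1+|A\theta|^2)^{-1/2}$, $\varphi=wA\theta$ and $D=A\Sigma_-A$. Then $|\varphi|\le1$ and $D+n\mathbb E\varphi\varphi^\top=I$. In particular $\mathbb E|\varphi|^2\le d/n$, and Markov's inequality gives (a).

**The matrix $G$.** Let $M=\mathbb E[\varphi\varphi^\top\mid Y]$. For $b\in\mathbb B$, apply (4) with $a=w(1+\langle b,\varphi\rangle)/2$. This shows that
$$\tfrac12\Sigma^{1/2}\big(\mathbb E[\varphi\mid Y]+Mb\big)\in\mathcal F\cap\mathcal E(\Sigma).$$
Thus $G=\frac14\Sigma^{1/2}M^2\Sigma^{1/2}\preceq\Sigma$ fits $\Sigma$.

**Using the correlation.** Put $N=D+nM$ and $t=\rho^2n$, so that $\mathbb EN=I$. For a unit vector $b$, apply (3) to $\varphi\langle\varphi,b\rangle$ to get
$$\mathbb E|(N-I)b|^2\le\rho^2n^2\,\mathbb E\langle\varphi,b\rangle^2\le t.$$
Hence $\mathbb E(N-I)^2\preceq tI$.

Let $\Pi$ be the spectral projection of $N$ onto $(1/\ell,\infty)$. Then $I-\Pi\preceq(1-1/\ell)^{-2}(I-N/(1+t))^2$. Taking expectations,
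$$\mathbb E(I-\Pi)\preceq\Big(1+\frac6\ell\Big)\frac{t^2+t}{(1+t)^2}I=\Big(1+\frac6\ell\Big)\frac t{1+t}I.\tag{7}$$

**The determinant.** Since $0\preceq D\preceq I$,
$$\ell^{-2}\Pi\preceq N^2\preceq2D^2+2n^2M^2\preceq8n^2(D+M^2/4).$$
It follows that
$$2(Q+G)\succeq Q+\Sigma_-+G\succeq\frac{Q+\Sigma^{1/2}\Pi\Sigma^{1/2}}{8n^2\ell^2}.\tag{8}$$

Let $H=\log(I+\Sigma^{1/2}Q^{-1}\Sigma^{1/2})$. This matrix is deterministic and positive definite, and $\operatorname{tr}H=\log(\det(Q+\Sigma)/\det Q)$.

The ratio $\det(Q+\Sigma^{1/2}\Pi\Sigma^{1/2})/\det Q$ is the determinant of the compression of $e^H$ to the range of $\Pi$. If $(b_i)$ is an orthonormal eigenbasis of that compression, the logarithm of the ratio is
$$\sum_i\log(b_i^\top e^Hb_i)\ge\sum_ib_i^\top Hb_i=\operatorname{tr}(\Pi H).$$
Set $U=\operatorname{tr}((I-\Pi)H)/\operatorname{tr}H$. Then (7) and (8) give (b), since $d\log(16n^2\ell^2)=O(\lambda)$. ∎

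## B Proof of Theorem 3

The coefficient $d-1$ follows from (6). We prove the second coefficient when $\rho^2d\ge1/9$, and the third when $\rho^2d\le1/6$.

This suffices. If $\rho^2d<1/9$, the third coefficient is below $2d/3$, and hence below the second. If $\rho^2d>1/6$, the third exceeds $d-1$.

### B.1 The second coefficient

Apply Lemma 2 with $\Sigma_-=I$ and $n=d+\sqrt{2d}/\rho\le6d$. Put $\beta^2=1+n\tau^{-2}$. Then $\Sigma\preceq\beta^2I$ and $d\log\beta=d\ell+O(\lambda)$. Define
$$\delta=d\log\beta-\tfrac12\log\det\Sigma\in[0,d\log\beta],\qquad\Delta=d\log\beta-2J.$$
We use Lemma 1 with $\mathcal S=\{\Sigma,\beta^2I\}$ in two ways.

First, the zero matrix fits both members of $\mathcal S$. So $2s_*\le d\log\beta-\delta\,\mathbf 1\{\theta\in\ell\mathcal E(\Sigma)\}+R$. By Lemma 2(a),
$$\Delta\ge(1-d/n)\,\delta-O(\lambda).\tag{9}$$

Second, $G$ fits $\beta^2I$. So $2s_*\le2d\log\beta-\log\det(\beta I+G)+R$. Apply Lemma 2(b) with $Q=\beta I$, and note that $\ell^{-1}\log\det(I+\Sigma/\beta)=O(\lambda)$. We obtain
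$$\Delta\ge\frac{\log\det(I+\Sigma/\beta)}{1+\rho^2n}-O(\lambda)\ge\frac{d\log\beta-2\delta}{1+\rho^2n}-O(\lambda).\tag{10}$$

Average (9) and (10) with weights $2n/(n-d)$ and $1+\rho^2n$. The terms in $\delta$ cancel, and the weights sum to $1+(\rho\sqrt d+\sqrt2)^2$. Therefore
$$\Delta\ge\frac{d\log\beta}{1+(\rho\sqrt d+\sqrt2)^2}-O(\lambda),$$
which is the required bound.

### B.2 The third coefficient

Let $r=\lceil\log_2\ell\rceil$ and $\Sigma_0=I$. For $i=1,\dots,r$, apply Lemma 2 with $\Sigma_-=Q=\Sigma_{i-1}$ and $n=2^id$. Call the resulting objects $\Sigma_i$, $G_i$ and $U_i$. Put $h_i=\log(\det\Sigma_i/\det\Sigma_{i-1})\ge0$. Since $\Sigma_r\preceq(1+4d\ell\tau^{-2})I$,
$$\sum_{i=1}^rh_i\le2d\ell+O(\lambda).$$

Let $\nu=\nu(X)$ be the first $j\in\{1,\dots,r\}$ with $\theta\in\ell\mathcal E(\Sigma_j)$, or $r+1$ if there is none. By Lemma 2(a),
$$q_i:=\mathbb P(\nu\ge i)\le(1+\ell^{-2})2^{1-i},\qquad1\le i\le r+1.$$

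Put $B_0=I$ and $B_i=I+G_1+\dots+G_i$. Then $B_{i-1}\preceq i\Sigma_{i-1}$, so
$$\log\frac{\det B_i}{\det B_{i-1}}=\log\det\big(I+G_i^{1/2}B_{i-1}^{-1}G_i^{1/2}\big)\ge\log\frac{\det(\Sigma_{i-1}+G_i)}{\det\Sigma_{i-1}}-d\log i.$$
By Lemma 2(b), the right side is at least $(1-U_i)h_i-O(\lambda)$.

The convex set $\mathcal F\cap\mathcal E(\Sigma_j)$ contains translates of $\mathcal E(G_1),\dots,\mathcal E(G_j)$, and hence their Minkowski average. Thus $(G_1+\dots+G_j)/j^2$ fits $\Sigma_j$. On $\{\nu=j\}$ with $j\le r$, Lemma 1 with $\mathcal S=\{\Sigma_1,\dots,\Sigma_r\}$ gives
$$2s_*\le\log\det\Sigma_j-\log\det B_j+2d\log j+R\le\sum_{i\le j}U_ih_i+R+O(r\lambda).$$
The event $\{\nu=r+1\}$ has probability at most $2/\ell$. By (6), it contributes at most $O(\lambda)$ to $2J$. Consequently
$$2J\le\sum_{i=1}^rh_i\,\mathbb E\big[\mathbf 1\{\nu\ge i\}U_i\big]+O(r\lambda).$$

The indicator is a function of $X$, and $U_i\in[0,1]$ is a function of $Y$. Also $q_i\mathbb EU_i\le(1+O(1/\ell))\,2\rho^2d$. By the definition of maximal correlation, and since $\sqrt{2d}\le d$,
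$$\mathbb E\big[\mathbf 1\{\nu\ge i\}U_i\big]\le q_i\mathbb EU_i+\rho\sqrt{q_i\mathbb EU_i}\le(1+O(1/\ell))\,3\rho^2d.$$
As $\rho^2d\le1/6$, we conclude that $2J\le6\rho^2d^2\ell+O(r\lambda)$. Finally, $r\lambda=O(d\log^2(d\ell))$. ∎

## C Proof of Theorem 4

In this appendix, constants may depend on $k$ and $m$.

### C.1 The distribution

For a large constant $\omega$, put $t(a,b)=\omega b\,(a,a^2,\dots,a^k)$. Draw the following independently and uniformly:
$$x\in[0,1)^k,\qquad a_1,\dots,a_m,b_1,\dots,b_m\in[0,1),\qquad I,J\in\{1,\dots,m\}.$$
Set $a=a_I$, $b=b_J$ and $y=x+t(a,b)\bmod1$. Define
$$X=(x,I,a,b_1,\dots,b_m),\qquad Y=(y,J,b,a_1,\dots,a_m).$$
Within each view, the coordinates are independent and uniform. Encoding $(I,a)$ as $(I-1+a)/m$, and $(J,b)$ likewise, makes each view uniform on $[0,1)^{k+m+1}$.

### C.2 Maximal correlation

For $\xi\in\mathbb Z^k\setminus\{0\}$, let $K_\xi$ be the operator on $L^2[0,1]$ with kernel
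$$e^{2\pi\mathrm i\langle\xi,t(a,b)\rangle}=e^{2\pi\mathrm i\omega bp(a)}.$$
Here $p$ is a nonconstant integer polynomial of degree at most $k$.

If $|p(a)-c|\le\eta\le1$, then $a$ is within $\eta^{1/k}$ of a complex root of $p-c$. The set of such $a$ therefore has measure at most $2k\eta^{1/k}$. Taking $\eta=\omega^{-1/2}$ gives
$$\|K_\xi\|^4\le\|K_\xi K_\xi^*\|_{\rm HS}^2\le\iint\min\Big\{1,\frac1{\omega^2|p(a)-p(a')|^2}\Big\}\,da\,da'\le\frac1\omega+2k\omega^{-1/(2k)}.$$
Fix $\omega$ so large that $\|K_\xi\|\le1/m$ for all $\xi\ne0$.

Let $F(X)$ and $G(Y)$ be centered and square-integrable. Expand them in Fourier series in $x$ and $y$, with coefficients $F_\xi(I,a,b_1,\dots,b_m)$ and $G_\xi(J,b,a_1,\dots,a_m)$. Integrating over $x$ gives
$$\mathbb E[\overline FG]=\sum_\xi\mathbb E\big[\overline{F_\xi}G_\xi\,e^{2\pi\mathrm i\langle\xi,t(a,b)\rangle}\big].\tag{11}$$

Fix $\xi$. The functions $F^0=\mathbb E[F_\xi\mid I,a]$ and $F^j=\mathbb E[F_\xi\mid I,a,b_j]-F^0$, for $1\le j\le m$, are orthogonal. Put $u_0=\|F^0\|_2$ and $u_1^2=\sum_{j\ge1}\|F^j\|_2^2$. Then $u_0^2+u_1^2\le\|F_\xi\|_2^2$. Define $G^0,G^i,v_0,v_1$ symmetrically.

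Given $(I,J,a,b)$, the variables $F_\xi$ and $G_\xi$ are independent. Their conditional means are $F^0+F^J$ and $G^0+G^I$. Moreover, $\|F^J\|_2=u_1/\sqrt m$ and $\|G^I\|_2=v_1/\sqrt m$.

The pairs $(I,a)$ and $(J,b)$ are independent. So the contribution of $\overline{F^0}G^0$ to (11) vanishes when $\xi=0$, by centering. When $\xi\ne0$, its modulus is at most $\|K_\xi\|u_0v_0\le u_0v_0/m$. The $\xi$-th term of (11) therefore has modulus at most
$$\frac{u_0v_0+u_1v_1}m+\frac{u_0v_1+u_1v_0}{\sqrt m}\le\Big(\frac1m+\frac1{\sqrt m}\Big)\|F_\xi\|_2\|G_\xi\|_2.$$
Summing over $\xi$, with Cauchy–Schwarz and Parseval, proves part 1.

### C.3 The encoders

**Removing the reduction modulo 1.** Divide $[0,1)^k$ into cubes of side $1/3$, with centers $z_1,\dots,z_{3^k}$. Let $c(x)$ be the index of the cube containing $x$. Define the extended tags
$$\alpha=a+2c(x),\qquad\beta=b+2c(y).$$
Let $\chi:\mathbb R\to\mathbb R$ be smooth and equal to $n$ on $[n-\frac13,n+\frac13]$ for every integer $n$. Applying $\chi$ coordinatewise, set
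$$\Gamma(a+2p,\,b+2q)=t(a,b)-\chi\big(z_p+t(a,b)-z_q\big),\qquad a,b\in[0,1],\quad1\le p,q\le3^k.$$
This defines $\Gamma$ on finitely many disjoint closed squares. Extend it to a smooth, compactly supported map $\mathbb R^2\to\mathbb R^k$. Every point is within $1/6$ of the center of its cube in each coordinate, so
$$y=x+t(a,b)\bmod1\quad\Longrightarrow\quad y-x=\Gamma(\alpha,\beta).\tag{12}$$

**Candidates.** The view $X$ determines $y_j=x+t(a,b_j)\bmod1$ and $\beta_j=b_j+2c(y_j)$ for every $j$. The view $Y$ determines $x_i=y-t(a_i,b)\bmod1$ and $\alpha_i=a_i+2c(x_i)$ for every $i$.

For arbitrary inputs $X$ and $Y$, paired or not, define
$$D(X,Y)=|y-x-\Gamma(\alpha,\beta)|^2+(\alpha-\alpha_I)^2+(\beta-\beta_J)^2.$$
By (12), $D=0$ on positive pairs.

**A low-rank substitute for $D$.** Write the first term of $D$ as $-2\langle x,y\rangle+\Phi+\Psi$, where
$$\Phi(x,\alpha,\beta)=|x+\Gamma(\alpha,\beta)|^2,\qquad\Psi(y,\alpha,\beta)=|y|^2-2\langle y,\Gamma(\alpha,\beta)\rangle.$$
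Choose $C_0$ so that $2(C_0-1)$ bounds both $|\partial_\beta^2\Phi|$ and $|\partial_\alpha^2\Psi|$. Define
$$
\begin{aligned}
S(X,Y)=-2\langle x,y\rangle&+\Phi(x,\alpha,\beta_J)+(\beta-\beta_J)\,\partial_\beta\Phi(x,\alpha,\beta_J)+C_0(\beta-\beta_J)^2\\
&+\Psi(y,\alpha_I,\beta)+(\alpha-\alpha_I)\,\partial_\alpha\Psi(y,\alpha_I,\beta)+C_0(\alpha-\alpha_I)^2.
\end{aligned}
$$
Taylor's theorem gives
$$D\le S\le2C_0D.\tag{13}$$

Expanding the squares, we find
$$S=-2\langle x,y\rangle+P_J(X)+\beta Q_J(X)+P'_I(Y)+\alpha Q'_I(Y),$$
where
$$P_j=\Phi(x,\alpha,\beta_j)-\beta_j\partial_\beta\Phi(x,\alpha,\beta_j)+C_0(\beta_j^2+\alpha^2),\qquad Q_j=\partial_\beta\Phi(x,\alpha,\beta_j)-2C_0\beta_j,$$
$$P'_i=\Psi(y,\alpha_i,\beta)-\alpha_i\partial_\alpha\Psi(y,\alpha_i,\beta)+C_0(\alpha_i^2+\beta^2),\qquad Q'_i=\partial_\alpha\Psi(y,\alpha_i,\beta)-2C_0\alpha_i.$$

Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$, and set
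$$f(X)=\epsilon\,(2x,\,-P,\,-Q,\,e_I,\,\alpha e_I),\qquad g(Y)=\epsilon\,(y,\,e_J,\,\beta e_J,\,-P',\,-Q').$$
Choose $\epsilon>0$ so that both norms are at most $1/2$. These piecewise smooth encoders have $k+4m$ coordinates, and $\langle f,g\rangle=-\epsilon^2S$.

Part 2 now follows from (13). The first term of (1) equals $\mathbb E\log\mathbb E_{\tilde Y}e^{-\epsilon^2S(X,\tilde Y)/\tau}$, and the second is symmetric, which gives part 3. Appending $(\sqrt{1-|f|^2},0)$ to $f$ and $(0,\sqrt{1-|g|^2})$ to $g$ gives unit norms and changes no inner product.

### C.4 The rate

Fix $X$, and let $\tilde Y=(\tilde y,\tilde J,\tilde b,\tilde a_1,\dots,\tilde a_m)$ be independent of it. Condition on $\tilde J=j$. The vector $Z=(\tilde y,\tilde b,\tilde a_I)$ is uniform on $[0,1)^{k+2}$. Put $z=(y_j,b_j,a)$.

Suppose $D(X,\tilde Y)\le u^2<1$. The cube indices in the matching extended tags must then agree, so $|\tilde b-b_j|\le u$ and $|\tilde a_I-a|\le u$. Since $\Gamma$ is Lipschitz and $\Gamma(\alpha,\beta_j)=y_j-x$, we also have $|\tilde y-y_j|\le Cu$. Thus $\mathbb P_{\tilde Y}(D\le u^2)\le Cu^{k+2}$. For $u\ge1$, this bound is trivial.

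Conversely, let $\delta(X)$ be the least distance from $x,y_1,\dots,y_m$ to the boundaries of the small cubes. These points are uniform, so $\mathbb E\log(1/\delta(X))<\infty$. Suppose $|Z-z|\le c_1\delta(X)$, with $c_1$ a small constant. Then $\tilde y$ lies in the cube of $y_j$, and $\tilde y-t(\tilde a_I,\tilde b)\bmod1$ lies in the cube of $x$. Hence $D\le C|Z-z|^2$.

Together with (13), these two facts give, for $\tau\le1$,
$$C^{-1}\big(\delta(X)\sqrt\tau\big)^{k+2}\le\mathbb E_{\tilde Y}e^{-\epsilon^2S(X,\tilde Y)/\tau}\le C\tau^{(k+2)/2}.$$
Taking logarithms and expectations proves part 4 for the first term of (1). The second term is symmetric. ∎

## D Proof of Theorem 2

**Lower bound.** Suppose $\kappa(f,g)\ge\kappa$, and put $u=\rho(X,Y)\sqrt d$. If $u\ge1/3$, Theorem 3 gives
$$\frac\kappa{d-\kappa}\le(u+\sqrt2)^2\le28u^2.$$
If $u<1/3$, it gives $\kappa\le6u^2d\le2d/3$, and hence $\kappa/(d-\kappa)\le18u^2$.

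**Upper bound.** Put $r=d-\kappa$.

*Case 1: $\kappa>d/6$ and $r\ge4$.* Apply Theorem 4 with $m=\lfloor r/4\rfloor\ge r/8$ and $k=d-4m\ge\kappa$. Then $\rho^2\le4/m\le32/r\le192\kappa/(dr)$.

*Case 2: $\kappa>d/6$ and $r<4$.* Take $X=Y$ uniform on the unit sphere of $\mathbb R^d$, with identity encoders. The apparent dimension is $d-1$, and $\rho^2=1\le24\kappa/(dr)$.

*Case 3: $\kappa\le d/6$.* We start from a base example with $\rho_0^2\le64/d$ and apparent dimension $\kappa_0\ge d/3$.

- For $d\ge8$, use Theorem 4 with $m=\lfloor d/8\rfloor$ and $k=d-4m$.
- For $3\le d<8$, take $X=Y$ uniform on the unit sphere of $\mathbb R^{d-1}$, with $f=(X,1)/\sqrt2$ and $g=(Y,-1)/\sqrt2$. Here $\kappa_0=d-2$.

In both examples, similarities are nonpositive and vanish on positive pairs. Each term of the loss contributes half of $\kappa_0$.

Now keep $X$ with probability $p=6\kappa/d$, independently of everything else. Otherwise replace it by a new input point at which $f=0$. This multiplies the squared maximal correlation by $p$. It also multiplies the first term of $-\mathcal L$ by $p$, while the second term stays nonnegative. The apparent dimension is therefore at least $p\kappa_0/2\ge\kappa$, and
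$$\rho^2\le\frac{384\kappa}{d^2}\le\frac{384\kappa}{dr}.\qquad∎$$

## E Proof of Theorem 5

### E.1 Proof of part 1

Write $f=f(X)$ and $g=g(Y)$. Let $K_X,K_Y$ be the convex hulls of their supports, with support functions $h_X,h_Y$. By bounded convergence,
$$\lim_{\tau\to0}\tau\mathcal L(f,g,\tau)=\mathbb E\big[h_Y(f)-\langle f,g\rangle\big]+\mathbb E\big[h_X(g)-\langle f,g\rangle\big].$$
Both integrands are nonnegative, and $\mathcal L<0$ along a sequence $\tau\to0$. Hence, almost surely,
$$\sigma:=\langle f,g\rangle=h_Y(f)=h_X(g).$$
In particular $s_*\ge0$, so the results of Appendix A apply.

**The shared event.** Let $E$ be the event on which all of the following hold:

- $\sigma\ne0$;
- $g$ is the only maximizer of $\langle f,\cdot\rangle$ over $K_Y$;
- the normal cone of $K_Y$ at $g$ is a ray;
- $g$ is not an atom of its law.

This event is determined by $f$, since $\sigma=h_Y(f)$ and a unique maximizer must equal $g$. It is also determined by $g$, since $\sigma=h_X(g)$ and, when $\sigma\ne0$, a normal ray must be generated by $f$.

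On $E$, the vector $g$ is a function of $f$. Conversely $f=h_X(g)u/\langle u,g\rangle$, where $u$ is the unit normal at $g$. Thus $\mathbf 1_E\cdot(f,g)$ is shared, and it has no atoms on $E$.

We claim that
$$\limsup_{\tau\to0}2J/\ell\le d-2+\mathbb P(E).\tag{14}$$
Exchanging the modalities gives an event $E'$ with the same bound for $J'$. The more probable of $E$ and $E'$ then proves part 1.

**The complement of $E$.** Up to a null set, every outcome outside $E$ falls into one of four cases:

- (0) $f=0$, or $g$ is an atom;
- (1) $f\ne0$, and the normal cone at $g$ contains some $u\in\mathbb B$ that is not parallel to $f$;
- (2) $f\ne0$, and $\langle f,\cdot\rangle$ has a maximizer $v\ne g$ over $K_Y$;
- (3) $\sigma=0$, with $f\ne0$ and $g\ne0$.

Here a normal cone equal to the line through $f\neq0$ falls under (2). Assign each outcome to the first case that applies.

Put $K=K_Y$ in cases (1) and (2). In case (3), put $K=\operatorname{conv}(K_Y\cup\{0\})$ and $v=0$. Set $v=g$ in case (1), and $u=0$ in cases (2) and (3). Choose $u$ and $v$ measurably.

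In cases (1)–(3), consider the nondegenerate parallelogram
$$\mathcal P=\big\{p+q:\ p=\gamma f+\mu u,\ \ q=(1-\mu)g+\mu v,\ \ \gamma\in[1,2],\ \mu\in[0,\tfrac12]\big\}\subseteq4\mathbb B.$$
In each such decomposition, $q\in K$ and $p$ is normal to $K$ at both $q$ and $g$. Let $\mathcal P^+$ be the $\sqrt\tau$-neighborhood of $\mathcal P$.

**A packing bound.** Suppose two outcomes in the same case have intersecting sets $\mathcal P^+$, and mark the second with primes. Then $|(p+q)-(p'+q')|\le2\sqrt\tau$ for suitable points. Since $\langle p',q'-q\rangle\ge0$,
$$h_K(p)-\langle p,q'\rangle\le\langle p-p',q-q'\rangle\le\tfrac14|(p+q)-(p'+q')|^2\le\tau.$$
The left side is nonnegative and affine in $q'\in K$. It is also additive and positively homogeneous in $p$ on the normal cone at $g$. Since $\gamma\ge1$ and $1-\mu'\ge1/2$, it follows that
$$\langle f,g-g'\rangle\le2\tau.\tag{15}$$

Fix one of the cases (1)–(3) and $\eta>0$. Let $B$ be the event that this case occurs and $\mathcal P$ has area at least $\eta$. For $z\in\mathbb R^d$, put $B_z=B\cap\{z\in\mathcal P^+\}$. By (15), on $B_z$ we have
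$$e^{-s_*}=\mathbb E_{\tilde Y}e^{-\langle f,g-g(\tilde Y)\rangle/\tau}\ge e^{-2}\,\mathbb P(B_z).$$
So $\mathbb E[\mathbf 1_{B_z}e^{s_*}]\le e^2$.

Integrate this over $z\in5\mathbb B$, using $\operatorname{vol}\mathcal P^+\ge c_d\eta\tau^{(d-2)/2}$ on $B$. We get $\mathbb E[\mathbf 1_Be^{s_*-(d-2)\ell/2}]\le C_d/\eta$. Since $x\le e^x$,
$$\mathbb E[\mathbf 1_B\,2s_*]\le\mathbb P(B)(d-2)\ell+2C_d/\eta.$$

In case (0), we have $s_*=0$ if $f=0$, and $s_*\le\log(1/\eta)$ if $g$ is an atom of mass at least $\eta$.

As $\eta\downarrow0$, the union of the events just treated increases to the complement of $E$. On all remaining outcomes, use (6). Letting $\tau\to0$ and then $\eta\to0$ proves (14). ∎

### E.2 Proof of part 2

Let $Z$ be uniform on the unit sphere of $\mathbb R^{d-1}$. Choosing among the three cases independently of $Z$, let
$$
(X,Y)=\begin{cases}\big((Z,0),(Z,0)\big)&\text{with probability }1-2\epsilon,\\ \big((Z,1),(Z,0)\big)&\text{with probability }\epsilon,\\ \big((Z,1),(0,1)\big)&\text{with probability }\epsilon.\end{cases}
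$$
If $\varphi(X)=\psi(Y)$ almost surely, then $\varphi(Z,0)=\psi(Z,0)=\varphi(Z,1)=\psi(0,1)$ almost surely. Thus every shared latent variable is constant.

Take $f(X)=X/\sqrt2$ and $g(Y)=Y$. Positive pairs have similarity $1/\sqrt2$, and no pair exceeds this value. So both logarithms in (1) are nonnegative. In the first of the three cases, each equals $\frac{d-2}2\log(1/\tau)+O(1)$, as in (2). Hence $\kappa(f,g)\ge(1-2\epsilon)(d-2)$, and $\epsilon>0$ can be taken arbitrarily small. ∎
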